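\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\aux}{\Phi_{\mathrm{aux}}}
\newcommand{\Was}{\mathsf{W}_1}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
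\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumptions}{Assumptions}
\newtheorem{remark}{Remark}

\title{Universality in Transfer Learning without Independence:\\ A Convex Gaussian Min-Max Theorem for Arbitrary Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For independent samples, the error of least-squares fine-tuning is known, under mild conditions, to depend only on the first two moments of the data, and it can be computed when those moments have one of a few special forms. We extend both facts to dependent data. Our main result is a convex Gaussian min-max theorem for matrices whose entries have an arbitrary covariance. In any convex-concave problem, it replaces the Gaussian matrix by a Gaussian vector and a deterministic quadratic term, with explicit finite-size bounds on the error in the value and in the law of the solution. In the mean-field scaling with $N$ variables, the error vanishes when the squared Frobenius norm of the covariance is $o(N)$, and we prove a matching converse. The same formulas hold for non-Gaussian matrices that are linear in independent variables, provided the predicted mean of the solution is delocalized. We apply these results to fine-tuning on time series, to classification with a growing number of classes and a different covariance for every sample, and to pretraining and fine-tuning on overlapping data.
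\end{abstract}

\section{Introduction}

A pretrained model is usually adapted to a new task by continuing its training on a small target data set. For an overparametrized linear model the outcome has a simple description. Mirror descent started at the pretrained weights $w_0$ converges to the solution of
\begin{equation}\label{eq:smd}
\min_w\ D(w,w_0)\qquad\text{subject to}\qquad Xw=y,
\end{equation}
where $X\in\R^{n\times d}$ is the data matrix and $D$ is the Bregman divergence of the mirror \cite{GLSS,AH}. Ghane, Akhtiamov and Hassibi \cite{GAH} analyze \eqref{eq:smd} in two steps. A universality theorem replaces the data by Gaussian data with the same means and covariances. A version of the convex Gaussian min-max theorem (CGMT) then solves the Gaussian problem.

Both steps use independent samples drawn from a fixed number of classes. Fine-tuning data often have a different structure. The tokens of a document and the frames of a video are correlated. The target data may overlap with the data that produced $w_0$. The last layer may have many outputs, all reading the same features. In each case the matrix in the optimization problem has correlated entries, and in general no version of the CGMT applies. So even where the error is a function of the second-order statistics, the function has been unknown.

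This paper determines that function. Let $A$ be a centered Gaussian matrix with any covariance, and let $\psi$ be convex-concave. We show that the problem
\[
\min_w\max_v\ \psi(w,v)+v^TAw
\]
has nearly the same solution, in law, as
\[
\min_w\max_v\ \psi(z)+g^Tz+\tfrac12z^T\Gamma z,\qquad z=(w,v).
\]
Here $g$ is a Gaussian vector. Its covariance and the deterministic matrix $\Gamma$ are fixed by two consistency equations, which always determine the law of $z$ uniquely. The error is controlled by an explicit parameter of the covariance of $A$. No independence, symmetry or Kronecker structure is assumed for $A$, and no smoothness or separability for $\psi$.

\subsection{Related Works}

The CGMT grew out of Gordon's comparison inequality \cite{Gor} through the work of Stojnic \cite{Sto} and of Thrampoulidis, Oymak and Hassibi \cite{TOH}. It covers matrices with i.i.d.\ entries and, by a change of variables, covariances equal to one Kronecker product. Dhifallah and Lu \cite{DL} and Akhtiamov et al.\ \cite{ABGVH} allow several independent blocks. The latter theorem, which is the one used in \cite{GAH}, loses a factor exponential in the number of blocks. Mallory, Huang and Austern \cite{MHA} treat covariances that are short sums of Kronecker products of positive semidefinite matrices.

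Problems with $K\ge2$ outputs involve $X\otimes I_K$ and lie outside these classes; the difficulty is discussed in \cite{TOS}. For fixed $K$ they were solved by approximate message passing in \cite{LSGPKZ}, and Bosch and Panahi \cite{BP} gave an asymptotic CGMT for repeated features. Message passing also handles independent entries with a variance profile \cite{BHX}. Celentano and Montanari \cite{CM} analyze two estimators built from one design. Each of these arguments is adapted to its own covariance structure.

For spectral questions a general theory exists. Bandeira, Boedihardjo and van Handel \cite{BBvH} show that a Gaussian matrix whose covariance has small operator norm has nearly the spectrum of a free model. That model is described by the matrix Dyson equation \cite{HRS}, and Brailovskaya and van Handel \cite{BvH} prove the corresponding universality. These results apply to quadratic objectives. They suggested the form of our theorem, which can be read as a counterpart for nonlinear problems, and the parameters $\sigma,\sigma_*,\nu$ below are theirs.

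Universality of optimization problems with independent samples is studied in \cite{PH,OT,HS,MS,GAH}. Its failure and the necessary corrections are described in \cite{WHLFM,YLTL,ZLTL}. For dependent samples, \cite{MHA} treats logistic regression under local dependence, \cite{MH} treats ridge regression under linear dependence, and \cite{LT} studies inference in time series regression.

Our proof interpolates between the two problems while adjusting the auxiliary parameters along the path, an idea taken from Barbier and Macris \cite{BM}. The coupling that gives uniqueness is related to convergence proofs for message passing \cite{DM} and to the Hilbert-space form of Gordon's problem in \cite{MRSY}.

\subsection{Outline of the Paper}

Section \ref{sec:form} defines the two problems and summarizes our contributions. Section \ref{sec:main} states the min-max theorem, its converse and the universality theorem. Section \ref{sec:app} applies them to transfer learning, and Section \ref{sec:conc} lists what remains open. All proofs are in the appendices.

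\section{Problem Formulation}\label{sec:form}

\subsection{Notations and definitions}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For random vectors, $\Was(z,z')$ is the supremum of $|\E\varphi(z)-\E\varphi(z')|$ over $1$-Lipschitz $\varphi$.

Let $N=n+d$ and $z=(w,v)\in\R^d\times\R^n$. Subscripts $w$ and $v$ denote the corresponding blocks of a vector or matrix, and $\Pi_w,\Pi_v$ are the coordinate projections. A function $\psi$ is \emph{convex-concave with modulus $\mu$} if $\psi(w,v)-\frac\mu2|w|^2+\frac\mu2|v|^2$ is convex in $w$ and concave in $v$. We set
\[
\cB=\{B\in\R^{N\times N}:\ B=B^T,\ B_{ww}\succeq0\succeq B_{vv}\}.
\]
These are the Hessians of convex-concave quadratic forms.

\subsection{The Setting}

Let $A=\sum_k\xi_kA_k$ be a finite sum, where the $A_k\in\R^{n\times d}$ are deterministic and the $\xi_k$ are independent with mean zero and variance one. Every centered Gaussian matrix has this form with Gaussian $\xi_k$. The \emph{primary problem} is
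\begin{equation}\label{eq:po}
\Phi(A)=\min_{w\in\cW}\max_{v\in\cV}\ \psi(w,v)+v^TAw .
\end{equation}
A nonzero mean $\bar A$, of any size, is included by adding $v^T\bar Aw$ to $\psi$.

\begin{assumptions}\label{as:psi}
\begin{enumerate}
\item $\cW$ and $\cV$ are nonempty, compact and convex, and $\cZ=\cW\times\cV$ lies in the unit ball.
\item $\psi:\cZ\to\R$ is continuous and convex-concave with modulus $\mu>0$.
\end{enumerate}
\end{assumptions}

Sets of radius $r$ reduce to this case on replacing $\psi(z)$ by $r^{-2}\psi(rz)$. We denote the unique saddle point of \eqref{eq:po} by $\hat z=(\hat w,\hat v)$.

The second moments of $A$ enter through the map
\[
\cS(X)=\sum_kH_kXH_k,\qquad H_k=\begin{pmatrix}0&A_k^T\\A_k&0\end{pmatrix}.
\]
It depends only on the $nd\times nd$ covariance matrix $\Cov(A)$ of the entries. Keeping only its diagonal blocks gives a simpler map,
\[
\cS_0(X)=\diag\big(\cT^*(X_{vv}),\,\cT(X_{ww})\big),\qquad \cT(Y)=\E AYA^T,\quad \cT^*(Y)=\E A^TYA .
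\]
Below, $\cA$ stands for either $\cS$ or $\cS_0$. In both cases $B\in\cB$ implies $-\cA(B)\in\cB$.

\begin{definition}[Auxiliary problem]\label{def:aux}
Given $Q\succeq0$ and $B\in\cB$, let $g\sim\cN(0,\cA(Q))$, and let $z=(w,v)$ be the saddle point on $\cZ$ of
\[
\psi(z)+g^Tz-\tfrac12z^T\cA(B)z .
\]
The pair $(Q,B)$ is \emph{consistent} if
\begin{equation}\label{eq:cons}
\E zz^T=Q,\qquad \E zg^T=-B\,\cA(Q).
\end{equation}
In that case $z$ is the \emph{auxiliary solution}, and $\aux=\E[\psi(z)+g^Tz]$ is the \emph{auxiliary value}.
\end{definition}

When $g$ is nondegenerate, Gaussian integration by parts turns the second equation into $B=-\E\,\partial z/\partial g$. We use this derivative notation as shorthand for \eqref{eq:cons} in all cases.

The following parameters measure the error. The suprema over $a\in\R^d$ and $b\in\R^n$ run over unit vectors.
\begin{gather*}
\sigma^2=\max\{\|\E AA^T\|,\|\E A^TA\|\},\qquad \sigma_*^2=\sup_{a,b}\Var(b^TAa),\qquad \nu^2=\|\Cov(A)\|,\\
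L^2=\sup_{z\in\cZ}\|\cS(zz^T)\|,\qquad \chi=\sup_{a,b}\|\E Aab^TA\|_* .
\end{gather*}
They satisfy $L\le\sigma_*\le\nu$ and $\sigma^2\le N\sigma_*^2$. Finally, put
\begin{equation}\label{eq:eps}
\eps=L\sqrt N\,\min\Big\{\nu\sigma,\ L\,N^{1/4}\|\Cov(A)\|_F^{1/2}\Big\}.
\end{equation}
For i.i.d.\ entries of variance $1/N$ we have $\eps\le N^{-1/2}$. The same bound holds, up to a constant, for every $A$ with $\Cov(A)\preceq CI/N$.

\subsection{Our Contributions}

\subsubsection{Transfer Learning}

\textbf{Regression.} We determine the law of the fine-tuned weights for correlated samples. The loss and the mirror are general, and the memory of the data may grow with $n$.

\textbf{Classification.} We solve cross-entropy fine-tuning with $K=o(\sqrt n)$ classes, or $K=o(n)$ under operator-norm constraints. Every sample may have its own mean and covariance.

\textbf{Overlapping data.} We obtain the joint law of the pretrained and the fine-tuned weights when the source and target data are correlated or shared.

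\subsubsection{Universality}

\textbf{One theorem for all covariances.} Theorem \ref{thm:main} compares the two problems for every Gaussian matrix, at every finite size and with absolute constants. To our knowledge it is the first result of CGMT type with no structural assumption on the covariance.

\textbf{A sharp condition.} Theorem \ref{thm:sharp} identifies $\|\Cov(A)\|_F^2=o(N)$ as the boundary of this description in the mean-field scaling.

\textbf{Dependent non-Gaussian data.} Theorem \ref{thm:univ} proves universality without independence between rows or columns. Its only hypothesis on the solution concerns the deterministic vector $\E z$, which is computed from the auxiliary problem.

\section{Main Result}\label{sec:main}

\begin{theorem}[Min-max theorem for arbitrary covariance]\label{thm:main}
Let $A$ be any centered Gaussian matrix, and let Assumptions \ref{as:psi} hold. Set $\eta=2\eps/\mu^2$ if $\cA=\cS$, and $\eta=2\eps/\mu^2+\chi/\mu$ if $\cA=\cS_0$.
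\begin{enumerate}
\item (Well-posedness) A consistent pair exists. All consistent pairs give the same law of $z$ and the same value $\aux$.
\item (Value) $|\E\Phi(A)-\aux|\le\eta$ and $\Var\Phi(A)\le L^2$.
\item (Solution) $\Was(\hat z,z)\le11\sqrt{\eta/\mu}$, and $\Var\varphi(\hat z)\le L^2/\mu^2$ for every $1$-Lipschitz $\varphi$.
\item (No strong convexity) Suppose $\psi$ is only continuous and convex-concave, and $\cA=\cS$. Then the auxiliary value of $\psi+\frac\mu2(|w|^2-|v|^2)$ has a limit $\aux$ as $\mu\downarrow0$, and
\[
|\E\Phi(A)-\aux|\le3\eps^{1/3}.
\]
\end{enumerate}
\end{theorem}

We now let $N\to\infty$. A sequence of matrices is \emph{mean-field} if $N\sigma_*^2$ is bounded. This means that no bilinear form in $A$ fluctuates much more than it would for i.i.d.\ entries of variance $1/N$. We call the auxiliary problem \emph{exact} for the sequence if, with $\cA=\cS$,
\begin{equation}\label{eq:exact}
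\E|\Phi(A)-\aux|\to0\qquad\text{and}\qquad\Was(\hat z,z)\to0
\end{equation}
for every fixed $\mu$ and every sequence $(\cZ,\psi)$ satisfying Assumptions \ref{as:psi}.

\begin{theorem}[Sharp condition]\label{thm:sharp}
Let $A$ be a mean-field sequence of centered Gaussian matrices. If
\begin{equation}\label{eq:diffuse}
\|\Cov(A)\|_F^2=o(N),
\end{equation}
then the auxiliary problem is exact for $A$. Suppose moreover that $n=O(d)$. Let $a_1,a_2\sim\cN(0,I_d/d)$ be independent of each other and of $A$, and set
\[
A^+=\begin{pmatrix}A&0\\0&A\\a_1^T&a_2^T\end{pmatrix}.
\]
Then the auxiliary problem is exact for $A^+$ if and only if \eqref{eq:diffuse} holds.
\end{theorem}

Passing from $A$ to $A^+$ means using two outputs and adding one independent row. Thus, for $n=O(d)$, condition \eqref{eq:diffuse} describes the largest mean-field class that is closed under this operation and on which the auxiliary problem is exact. The condition is mild. The quantity $\|\Cov(A)\|_F^2$ is $O(1)$ for i.i.d.\ entries, and it is $O(N)$ for every mean-field sequence.

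For non-Gaussian $\xi_k$ we need the following.

\begin{assumptions}\label{as:univ}
\begin{enumerate}
\item $A$ is mean-field, \eqref{eq:diffuse} holds, and $\max_k\|A_k\|_F\to0$. If $\cA=\cS_0$, then also $\chi\to0$.
\item The $\xi_k$ are uniformly bounded. More generally, it suffices that for every $\delta>0$ they can be coupled with uniformly bounded, independent $\xi_k'$ of mean zero and variance one so that $\limsup\E\|\sum_k(\xi_k-\xi_k')A_k\|\le\delta$.
\item The mean of the auxiliary solution is delocalized: $\sqrt N\max_k|H_k\,\E z|\to0$.
\end{enumerate}
\end{assumptions}

\begin{theorem}[Universality]\label{thm:univ}
Under Assumptions \ref{as:psi} with $\mu$ fixed and Assumptions \ref{as:univ}, both limits in \eqref{eq:exact} hold.
\end{theorem}

\begin{remark}
For i.i.d.\ entries of variance $1/d$ and $\cA=\cS_0$, the vectors $g_w$ and $g_v$ are isotropic, with coordinate variances $\E|v|^2/d$ and $\E|w|^2/d$. The equations reduce to four scalars, and $\psi(z)+g^Tz$ is Gordon's objective with $|w|$ and $|v|$ replaced by their root mean squares. If instead $\psi$ is quadratic and the constraints are dropped, the equation for $B$ reads $B=(\nabla^2\psi-\cA(B))^{-1}$. This is the matrix Dyson equation.
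\end{remark}

\begin{remark}
For i.i.d.\ entries, part 3 of Assumptions \ref{as:univ} says that $\|\E z\|_\infty\to0$. Some such hypothesis is needed. If $\psi=0$, $\cW=\{e_1\}$ and $\cV=[-n^{-1/2},n^{-1/2}]^n$, then $\Phi(A)=\|Ae_1\|_1/\sqrt n$, which distinguishes random signs from Gaussians. The gap survives the addition of a small modulus.
\end{remark}

\section{Applications: Transfer Learning}\label{sec:app}

In this section $d=O(n)$, and all constraint sets are compact, convex and of bounded radius. Constants $C$ may depend on these bounds and on the fixed moduli.

\subsection{Regression}

Let $y=Xw_*+e$, where the noise $e$ is deterministic, or independent of $X$ and conditioned on. The rows $x_i$ of $X$ are centered, and their cross-covariances $\Sigma_{ij}=\E x_ix_j^T$ satisfy
\begin{equation}\label{eq:memory}
\max_i\sum_j\|\Sigma_{ij}\|\le\rho,\qquad 1\le\rho\le n^{1/3}.
\end{equation}
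The $\Sigma_{ij}$ need not commute, and the sequence need not be stationary. Consider
\[
\hat w=\argmin_{w\in w_*+\cW}\ f(w)+\ell\Big(\frac{Xw-y}{\sqrt n}\Big),\qquad \ell(r)=\max_{v\in\cV}\{v^Tr-\ell^*(v)\}.
\]
Here $f$ is continuous and $\mu$-strongly convex, for example $f=D(\cdot,w_0)$, and $\ell^*$ is continuous and convex. This covers the Huber loss and the square loss on bounded residuals. If $\ell^*=0$, then $\hat w$ solves \eqref{eq:smd} whenever the solution of \eqref{eq:smd} and its Lagrange multiplier lie in the constraint sets.

Write $u$ for $w-w_*$. With $\cA=\cS_0$, the auxiliary problem splits into a denoising problem for the weights and one for the residuals:
\begin{equation}\label{eq:reg}
\begin{aligned}
u&=\argmin_{u\in\cW}\ f(w_*+u)+g_w^Tu+\tfrac12u^T\Gamma_wu,\\
v&=\argmax_{v\in\cV}\ v^T(g_v-e/\sqrt n)-\tfrac12v^T\Gamma_vv-\ell^*(v).
\end{aligned}
\end{equation}
The Gaussian vectors $g_w$ and $g_v$ are independent, and
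\[
\Cov g_w=\cT^*(\E vv^T),\quad \Cov g_v=\cT(\E uu^T),\quad
\Gamma_w=\cT^*\Big(\E\frac{\partial v}{\partial g_v}\Big),\quad \Gamma_v=-\cT\Big(\E\frac{\partial u}{\partial g_w}\Big),
\]
where $\cT(Y)_{ij}=\frac1n\tr(Y\Sigma_{ji})$ and $\cT^*(Y)=\frac1n\sum_{i,j}Y_{ij}\Sigma_{ij}$.

\begin{corollary}\label{cor:reg}
Let $e_{gen}=(\hat w-w_*)^TR_x(\hat w-w_*)$ be the generalization error for a test covariance with $\|R_x\|\le1$, and let
\[
\mathrm{err}=\Was(\hat w-w_*,u)+\E\big|e_{gen}-\E\,u^TR_xu\big|.
\]
\begin{enumerate}
\item If $X$ is Gaussian and $\ell^*$ is $\mu$-strongly convex, then $\mathrm{err}\le C(\rho^3/n)^{1/4}$.
\item Let $X$ be Gaussian and $\ell^*=0$. Use $\frac12(\rho^3/n)^{1/8}|v|^2$ in place of $\ell^*$ in \eqref{eq:reg}. Then $\mathrm{err}\le C(\rho^3/n)^{1/16}$.
\item Let $x_i=\sum_{0\le j<i}F_j\zeta_{i-j}$ with $\sum_j\|F_j\|=O(1)$. Assume that the entries of all the $\zeta_i\in\R^d$ are i.i.d.\ with a fixed law of mean zero, variance one and finite fourth moment. If $\ell^*$ is $\mu$-strongly convex and $\sum_j\|F_j^T\E u\|_\infty+\|\E v\|_\infty\to0$, then $\mathrm{err}\to0$.
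\end{enumerate}
\end{corollary}

Comparing $\E\,u^TR_xu$ with the error of $w_0$ therefore decides, asymptotically, whether fine-tuning helps.

\subsection{Classification}

Fix labels $y_i\in\{1,\dots,K\}$, and let $x_i\sim\cN(m_i,\Sigma_i)$ be independent with $\|\Sigma_i\|\le1$. The means and covariances are otherwise arbitrary. The last layer is fine-tuned by
\[
\hat W=\argmin_{W\in\cW\subset\R^{d\times K}}\ f(W)+\frac1n\sum_i\ell_i(W^Tx_i),\qquad \ell_i(r)=\log\sum_ce^{r_c}-r_{y_i},
\]
where $f$ is continuous and $\mu$-strongly convex. With $\cA=\cS_0$, the auxiliary solution $W$ minimizes
\[
f(W)+\langle G,W\rangle+\frac1{2n}\sum_i\tr(W^T\Sigma_iWD_i)
+\frac1n\sum_i\max_{u_i}\Big\{u_i^T(W^Tm_i+h_i)-\tfrac12u_i^T\Lambda_iu_i-\ell_i^*(u_i)\Big\}.
\]
The matrix $G$ and the vectors $h_i$ are independent centered Gaussians. Indexing columns by $c,c'$, the consistency equations are
\begin{align*}
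\Cov G&=\frac1{n^2}\sum_i\Sigma_i\otimes\E u_iu_i^T, & \Cov h_i&=\E W^T\Sigma_iW,\\
D_i&=\E\frac{\partial u_i}{\partial h_i}, & (\Lambda_i)_{cc'}&=-\frac1n\tr\Big(\Sigma_i\,\E\frac{\partial W_c}{\partial G_{c'}}\Big).
\end{align*}

\begin{corollary}\label{cor:class}
In the Frobenius norm, $\Was(\hat W,W)\le C(K^2/n)^{1/4}$. Let $V$ be the dual matrix with rows $u_i^T/\sqrt n$. If the constraints $\|W\|,\|V\|\le C/\sqrt K$ are imposed in both problems, the bound improves to $C(K/n)^{1/4}$.
\end{corollary}

The test cross-entropy is Lipschitz in $W$ whenever the test features have a bounded second-moment matrix, so it is determined with the same accuracy.

\subsection{Overlapping source and target data}

So far the pretrained weights were deterministic. Now let $A_s=X_s/\sqrt n$ and $A_t=X_t/\sqrt n$ be centered source and target designs with $O(n)$ rows, each satisfying \eqref{eq:memory} with $\rho$ fixed. They are jointly Gaussian with any cross-covariance, so they may share samples. The two stages are
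\begin{align*}
\hat w_0&=\argmin_{w_0}\max_{v_s}\ v_s^TA_sw_0+\psi_s(w_0,v_s),\\
\hat w&=\argmin_w\max_{v_t}\ v_t^TA_tw+\psi_t(w,v_t)+\tfrac\lambda2|w-\hat w_0-c|^2 .
\end{align*}
Both $\psi_s$ and $\psi_t$ are continuous. The first is convex-concave with modulus $\mu$, and the second is convex in $w$ and $\mu$-strongly concave in $v_t$. The constant $\lambda>0$ is fixed. The bounded vector $c$ allows each stage to be centered at its own ground truth.

\begin{corollary}\label{cor:two}
Let $\kappa=n^{-1/10}$. Let $(w_0,w)$ be the minimizing part of the auxiliary solution, with $\cA=\cS$, for the matrix $\diag(A_s,\kappa A_t)$ and the function $\psi_s+\kappa\psi_t+\frac{\kappa\lambda}2|w-w_0-c|^2$. Then $\Was\big((\hat w_0,\hat w),(w_0,w)\big)\le Cn^{-1/10}$.
\end{corollary}

\section{Conclusion and future work}\label{sec:conc}

We have shown how the solution of a convex-concave problem depends on the second moments of its data matrix, with no structural assumption on those moments, and we have located the limit of this description in the mean-field scaling. Three questions remain. First, Gordon's inequality gives a one-sided bound without convexity, and we have no analogue for general covariance. Second, Theorem \ref{thm:univ} allows linear dependence between all entries, while \cite{GAH} allows nonlinear dependence within a sample; neither result contains the other. Third, we have not tried to find the optimal exponents in the error bounds.

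\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We move continuously from the auxiliary problem to the primary one, keeping the consistency equations in force along the way. The derivative of the value then measures only the fluctuation of the matrix $\cS(zz^T)$, and the Poincar\'e inequality shows that this fluctuation is small. The three lemmas stated next are proved in Appendix \ref{app:lem}.

\subsection{A family containing both problems}

Both choices of $\cA$ are completely positive, meaning that they preserve positive semidefiniteness when applied blockwise. Since $H_k$ is symmetric and $H_k\Pi_v=\Pi_wH_k$, they satisfy
\begin{equation}\label{eq:alg}
\begin{gathered}
\cA(X^T)=\cA(X)^T,\qquad \tr(X\cA(Y))=\tr(\cA(X)Y),\\
\cA(\Pi_vX)=\Pi_w\cA(X),\qquad \cA(\Pi_wX)=\Pi_v\cA(X).
\end{gathered}
\end{equation}
Since $\|\cA(I)\|=\sigma^2$, we also have $\tr\cA(X)\le\sigma^2\tr X$ for $X\succeq0$, and $\|\cA(X)\|\le\sigma^2\|X\|$ for symmetric $X$.

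\begin{lemma}\label{lem:saddle}
Under Assumptions \ref{as:psi}, let $Z(h)$ be the saddle point of $\psi(z)+h^Tz$. We call $Z$ the saddle map of $\psi$.
\begin{enumerate}
\item $Z$ is $1/\mu$-Lipschitz, and $-\nabla Z\in\cB$ almost everywhere.
\item For $\Gamma\in\cB$, a point $z$ is the saddle point of $\psi(z)+h^Tz+\frac12z^T\Gamma z$ if and only if $z=Z(h+\Gamma z)$.
\end{enumerate}
\end{lemma}

We extend Definition \ref{def:aux} in two ways. The function $\psi$ may depend on the random vector $\xi$, with a deterministic modulus and with $\E\max_\cZ|\psi|<\infty$. There is also a strength $s\in[0,1]$. A \emph{solution of the problem $(\psi,s)$} consists of deterministic matrices $Q\succeq0$ and $B\in\cB$, a vector $g\sim\cN(0,\cA(Q))$ independent of $\xi$, and the saddle point $z$ of
\begin{equation}\label{eq:ext}
\psi(z)+s\,g^Tz-\tfrac{s^2}2z^T\cA(B)z,
\end{equation}
such that $\E zz^T=Q$ and $\E zg^T=-sB\cA(Q)$. Its value is $\Phi=\E[\psi(z)+s\,g^Tz]$.

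\begin{lemma}\label{lem:exist}
Every problem $(\psi,s)$ has a solution. For $s>0$, its matrix $B$ can be chosen as a limit of averages of matrices $-\nabla Z$, where each $Z$ is the saddle map of $\psi(z)+\frac12z^T\Gamma z$ for some $\Gamma\in\cB$.
\end{lemma}

\begin{lemma}[Comparison]\label{lem:comp}
Take any solutions of two problems $(\psi,s)$ and $(\psi',s')$, both of modulus $\mu$. They can be coupled, with the same $\xi$, so that $\E|g-g'|^2\le\sigma^2\E|z-z'|^2$ and
\begin{align}
\Phi'-\Phi&\le\E(\psi'-\psi)(w,v')+(s'-s)\,\E[g_v^Tv'+g_w'^Tw]-\tfrac\mu2\E|z-z'|^2,\label{eq:up}\\
\Phi'-\Phi&\ge\E(\psi'-\psi)(w',v)+(s'-s)\,\E[g_v'^Tv+g_w^Tw']+\tfrac\mu2\E|z-z'|^2.\label{eq:low}
\end{align}
\end{lemma}

Taking $\psi'=\psi$ and $s'=s$ gives $\Phi'=\Phi$ and $z'=z$ almost surely. So the value and the law of $z$ depend only on $(\psi,s)$. With $s=1$, this and Lemma \ref{lem:exist} prove part 1 of Theorem \ref{thm:main}.

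\subsection{The interpolation}

For $t\in[0,1]$, let $\Phi(t)$ be the value of the problem
\[
\big(\psi+\sqrt t\,v^TAw,\ s\big),\qquad s=\sqrt{1-t}.
\]
Then $\Phi(0)=\aux$ and $\Phi(1)=\E\Phi(A)$.

We state the next result in a form that also serves for Theorem \ref{thm:univ}. A centered variable $\xi$ with positive density $p$ has the \emph{Stein kernel} $\tau(x)=p(x)^{-1}\int_x^\infty yp(y)\,dy\ge0$. For Lipschitz $F$,
\begin{equation}\label{eq:stein}
\E\,\xi F(\xi)=\E\,\tau(\xi)F'(\xi),\qquad \Var F(\xi)\le\E\,\tau(\xi)F'(\xi)^2 .
\end{equation}
The identity is integration by parts. The inequality \cite{Cac} follows from it and from $(F(\xi)-F(0))^2\le\xi\int_0^\xi F'^2$. A standard Gaussian has $\tau=1$.

\begin{proposition}\label{prop:der}
Suppose the $\xi_k$ have positive densities and Stein kernels $\tau_k=\tau_k(\xi_k)\le C_1$, where $C_1\ge1$. Define
\[
\Delta(p,u)=\sum_k(\tau_k-1)H_kpu^TH_k .
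\]
Then $\Phi(t)$ is continuous on $[0,1]$ and differentiable on $(0,1)$. If $z$ is the solution at time $t$, then
\[
\Big|\frac{d\Phi}{dt}\Big|\le\sqrt{C_1}\,\eta+\frac1{2\mu}\E\|\Delta(z,z)\|_* .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: differentiability.} Apply Lemma \ref{lem:comp} to the solutions at times $t$ and $t'$. The coefficients of $\sqrt{t'}-\sqrt t$ and of $s'-s$ in \eqref{eq:up} and \eqref{eq:low} are bounded by $\E\|A\|$ and $2\sigma$ respectively. Hence $\Phi(t)$ is continuous, and subtracting the two inequalities gives $\E|z-z'|^2\to0$ as $t'\to t$. Then also $\E|g-g'|^2\to0$, so these coefficients converge to $\E v^TAw$ and $\E g^Tz$. Dropping the last terms of \eqref{eq:up} and \eqref{eq:low}, we obtain for $0<t<1$
\begin{equation}\label{eq:der0}
\frac{d\Phi}{dt}=\frac{\E v^TAw}{2\sqrt t}-\frac{\E g^Tz}{2s}.
\end{equation}

\emph{Step 2: derivatives of the solution.} Fix $t\in(0,1)$ and a solution with matrices $Q,B$. Put
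\[
\Sigma=\cA(Q),\qquad M=\cS(zz^T)=\sum_k(H_kz)(H_kz)^T .
\]
Then $\E M=\cS(Q)\preceq2\Sigma$, because a positive semidefinite matrix is at most twice its block-diagonal part. Therefore every $H_kz$ lies in the range of $\Sigma$ almost surely. Also $\|M\|\le L^2$, $\|\Sigma\|\le L^2$ and $\tr M\le\sigma^2$.

Let $Z_\xi$ be the saddle map of $\psi+\sqrt t\,v^TAw-\frac{s^2}2z^T\cA(B)z$, so that $z=Z_\xi(sg)$. By Rademacher's theorem, the restriction of $Z_\xi$ to the range of $\Sigma$ is almost surely differentiable at $sg$. Call its derivative $-R$, and extend $R$ by zero to the kernel of $\Sigma$. Then $\|R\|\le1/\mu$. Since $cH_k\in\cB$ for every real $c$, Lemma \ref{lem:saddle} gives
\[
Z_{\xi+ce_k}(h)=Z_\xi\big(h+c\sqrt t\,H_kZ_{\xi+ce_k}(h)\big).
\]
It follows first that $z$ is Lipschitz in $\xi$, and then that the right side equals $Z_\xi(h+c\sqrt t\,H_kZ_\xi(h))+O(c^2)$. Thus, almost surely,
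\[
\partial z/\partial\xi_k=-\sqrt t\,RH_kz .
\]
We have $v^TAw=\frac12\sum_k\xi_kz^TH_kz$. Integrating by parts in $\xi$ and in $g$ yields
\[
\E v^TAw=-\sqrt t\,\E\tr\big(R(M+\Delta(z,z))\big),\qquad \E g^Tz=-s\,\E\tr(R\Sigma).
\]
Substituting into \eqref{eq:der0},
\begin{equation}\label{eq:der}
\frac{d\Phi}{dt}=-\frac12\E\tr\Big(R\big[(M-\E M)+(\E M-\Sigma)+\Delta(z,z)\big]\Big).
\end{equation}

\emph{Step 3: concentration of $M$.} Write $g=\Sigma^{1/2}\gamma$ with $\gamma$ standard Gaussian. Let $u_j$ be the partial derivatives of $z$ in the coordinates of $(\xi,\gamma)$. By Step 2,
\[
\sum_ju_ju_j^T=R(tM+s^2\Sigma)R^T\preceq\frac{L^2}{\mu^2}I .
\]
Define three positive semidefinite matrices indexed by $k,l$:
\[
G^0_{kl}=\tr(H_kH_l),\qquad G^1_{kl}=\sum_j(H_ku_j)^T(H_lu_j),\qquad G^2_{kl}=(H_kz)^T(H_lz).
\]
The previous inequality gives $G^1\preceq(L^2/\mu^2)G^0$. The nonzero eigenvalues of $G^0$ are those of $2\Cov(A)$, and the nonzero eigenvalues of $G^2$ are those of $M$. Bounding $\tr(G^0G^2)$ by both $\|G^0\|\tr G^2$ and $\|G^0\|_F\|G^2\|_F$, we find
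\[
\sum_j\|\cS(u_jz^T)\|_F^2=\tr(G^1G^2)\le\frac{2L^2}{\mu^2}\min\Big\{\nu^2\sigma^2,\ \|\Cov(A)\|_F\sqrt N L^2\Big\}=\frac{2\eps^2}{N\mu^2}.
\]
The partial derivatives of $M$ are $\cS(u_jz^T)+\cS(u_jz^T)^T$. By \eqref{eq:stein} and tensorization, $(\xi,\gamma)$ satisfies the Poincar\'e inequality with constant $C_1$. Applying it to each entry of $M$ gives
\[
\E\|M-\E M\|_F^2\le\frac{8C_1\eps^2}{N\mu^2}.
\]
Since $\|R\|_F\le\sqrt N/\mu$, the first term in \eqref{eq:der} contributes at most $\sqrt{2C_1}\,\eps/\mu^2$.

The second term vanishes if $\cA=\cS$. If $\cA=\cS_0$, it consists of the off-diagonal block $\E\sum_kA_kwv^TA_k$ and its transpose. Its nuclear norm is then at most $2\chi\,\E|w||v|\le\chi$. We bound this term and the third using $\|R\|\le1/\mu$.
\end{proof}

\subsection{Proof of parts 2--4}

\emph{Part 2.} For Gaussian $\xi_k$ we have $C_1=1$ and $\Delta=0$. Proposition \ref{prop:der} gives $|\Phi(1)-\Phi(0)|\le\eta$. For $z\in\cZ$ and any vector $c$ we have $|\sum_kc_kH_kz|\le L|c|$. Hence $\Phi(A)$ is $L$-Lipschitz in $\xi$, and $\hat z$ is $L/\mu$-Lipschitz by Lemma \ref{lem:saddle}. The Poincar\'e inequality gives the variance bounds in parts 2 and 3.

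\emph{Part 3.} Let $\varphi_0$ be $1$-Lipschitz and $a>0$. The Lasry--Lions regularization \cite{LL} provides a $1$-Lipschitz function $\varphi$ with $|\varphi-\varphi_0|\le a$ whose gradient is $1/a$-Lipschitz. Put $\theta=a\mu/2$ and $\psi'=\psi+\theta\varphi$, which has modulus $\mu/2$. Let $\Phi'(t)$ denote the interpolating value for $\psi'$.

The points $(w,v')$ and $(w',v)$ are within $|z-z'|$ of $z$, and $\theta x-\mu x^2/4\le\theta^2/\mu$ for every $x$. So at each $t$, Lemma \ref{lem:comp} with modulus $\mu/2$ gives
\begin{equation}\label{eq:pert}
\big|\Phi'(t)-\Phi(t)-\theta\,\E\varphi(z)\big|\le\theta^2/\mu .
\end{equation}
Use this at $t=0$ and $t=1$. Part 2 applies to $\psi$ with error $\eta$ and to $\psi'$ with error at most $4\eta$. Therefore
\[
|\E\varphi_0(\hat z)-\E\varphi_0(z)|\le2a+\frac{5\eta}\theta+\frac{2\theta}\mu=3a+\frac{10\eta}{a\mu}.
\]
The infimum over $a$ is $2\sqrt{30\eta/\mu}\le11\sqrt{\eta/\mu}$.

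\emph{Part 4.} By Lemma \ref{lem:comp}, the auxiliary values for $\mu$ and $\mu'$ differ by at most $|\mu-\mu'|/2$, so the limit exists. The added term changes the primary value by at most $\mu/2$. The total error is at most $\mu+2\eps/\mu^2$ for every $\mu>0$, and the infimum of this expression is at most $3\eps^{1/3}$. \qed

\section{Proof of Theorem \ref{thm:sharp}}

By \eqref{eq:eps}, $\eps\le N\sigma_*^2\,(\|\Cov(A)\|_F^2/N)^{1/4}$. Hence \eqref{eq:diffuse} implies exactness by Theorem \ref{thm:main}. Moreover,
\[
\sigma_*(A^+)^2\le\sigma_*(A)^2+1/d,\qquad \|\Cov(A^+)\|_F^2=4\|\Cov(A)\|_F^2+2/d,
\]
so \eqref{eq:diffuse} also implies exactness for $A^+$.

For the converse, we construct a problem whose primary solution reveals $\|\Cov(A)\|_F$ and whose auxiliary solution does not. Write $a=(a_1,a_2)$, $A_2=\diag(A,A)$ and $v=(\bar v,v_0)$, where $v_0$ corresponds to the last row of $A^+$. For small $\kappa>0$, take
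\[
\cW=\{|w|\le2\},\qquad\cV=\{|\bar v|\le1,\ v_0=1\},\qquad \psi=\tfrac12|w|^2-\tfrac1{2\kappa}|\bar v|^2 .
\]
This has modulus $1$. Constants below do not depend on $\kappa$ or $N$. Since $A$ is mean-field, a net argument gives a constant $r$ such that $2\|A\|\le r$ outside an event of exponentially small probability. It also shows that all moments of $\|A\|$ are bounded. Let $P_b$ denote projection onto the ball of radius $b$, and define
\[
F(w,u)=d\sum_k(u_1^TA_kw_1)(u_2^TA_kw_2),\qquad \varphi(z)=F\big(w,P_r(\bar v/\kappa)\big),
\]
where $w=(w_1,w_2)$ and $u=(u_1,u_2)$. By Cauchy--Schwarz, $F$ is a $4$-linear form of norm at most $d\sigma_*^2=O(1)$. Thus $\varphi$ is $O(1/\kappa)$-Lipschitz on $\cZ$.

\emph{The primary solution.} It satisfies $\hat w=P_2(-a-A_2^T\hat{\bar v})$ and $\hat{\bar v}=P_1(\kappa A_2\hat w)$. Since $|a|^2\to2$, with probability tending to one we have $(\hat w,\hat{\bar v}/\kappa)=-(a,A_2a)+O(\kappa)$. Hence $\E\varphi(\hat z)=\E F(a,A_2a)+O(\kappa)+o(1)$, where
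\[
\E F(a,A_2a)=d\sum_{k,l}\E(a_1^TA_l^TA_ka_1)\,\E(a_2^TA_l^TA_ka_2)=\frac{\|\Cov(A)\|_F^2}d .
\]

\emph{The auxiliary solution.} From now on $\cS$ refers to $A^+$. Consider any saddle map $Z$ occurring in Lemma \ref{lem:exist}. Inequality \eqref{eq:mono} below, with the two moduli kept separate, shows that its increments satisfy
\[
|\delta w|^2+|\delta\bar v|^2/\kappa\le|\delta h||\delta z|\le|\delta h|^2 .
\]
We may therefore take $\|B\|\le1$ and $\|\Pi_vB\|\le\sqrt\kappa$. Then $\cS(B)=\cS(\Pi_wB\Pi_w)+O(\sqrt\kappa)$ in operator norm. The matrix $\cS(\Pi_wB\Pi_w)$ has only a $vv$ block. That block does not couple $\bar v$ to $v_0$, because $a$ is independent of $A$.

Put $y=g-\cS(B)z$. By Lemma \ref{lem:saddle}, $w=P_2(-y_w)$ and $\bar v=P_1(\kappa y_{\bar v})$. Hence $\bar v=O(\kappa)$ in $L^2$, and then $(y_w,y_{\bar v})=(g_w,g_{\bar v})+O(\sqrt\kappa)$ in $L^2$.

Let $z^\circ=(w,0,1)$. Couple $g$ with a Gaussian vector $g^\circ$ by applying $\cS$ blockwise to the second-moment matrix of $(z,z^\circ)$. Then $\E|g-g^\circ|^2\le\sigma(A^+)^2\,\E|\bar v|^2=O(\kappa^2)$. The cross-covariance of $g^\circ_{\bar v}$ and $g^\circ_w$ equals $\E[A_2(\E w)a^T]=0$, and $g_w^\circ\sim\cN(0,I/d)$. Changing the sign of the first half of $g_w^\circ$ therefore preserves the law of $(g_w^\circ,g^\circ_{\bar v})$, while it reverses the sign of $F(P_2(-g_w^\circ),P_rg^\circ_{\bar v})$. This quantity thus has mean zero, and so $\E\varphi(z)=O(\sqrt\kappa)$.

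If the auxiliary problem is exact for $A^+$, then $\E\varphi(\hat z)-\E\varphi(z)\to0$ for each fixed $\kappa$. Hence $\limsup\|\Cov(A)\|_F^2/d=O(\sqrt\kappa)$. Letting $\kappa\to0$ gives \eqref{eq:diffuse}. \qed

\section{Proof of Theorem \ref{thm:univ}}

We show that $\Delta(z,z)$ is small when $z$ is delocalized, and that delocalization propagates along the interpolation from $t=0$.

\emph{Step 1: reduction to bounded Stein kernels.} Changing $A$ by $\delta$ in operator norm changes $\Phi(A)$ by at most $\delta$ and $\hat z$ by at most $\delta/\mu$. By part 2 of Assumptions \ref{as:univ}, we may therefore assume $|\xi_k|\le c$. Now replace $\xi_k$ by $\sqrt{1-\delta^2}\,\xi_k+\delta\gamma_k$, with independent standard Gaussians $\gamma_k$. For independent uniformly subgaussian coefficients, a net argument gives $\E\|A\|=O(\sigma_*\sqrt N)=O(1)$. So this replacement moves $A$ by $O(\delta)$ in expected operator norm. The auxiliary problem is unchanged, and it suffices to prove the theorem for each fixed $\delta$.

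The new variables have the form $b+\delta\gamma$ with $\E b=0$ and $|b|\le c$. If $\phi$ is the standard normal density, their Stein kernel is
\[
\tau(x)=\delta^2+\delta\,\frac{\E\big[b\int_{(x-b)/\delta}^\infty\phi\big]}{\E\,\phi((x-b)/\delta)} .
\]
For $x\ge0$ this is bounded in terms of $c$ and $\delta$, because the Mills ratio is bounded on $[-c/\delta,\infty)$. The case $x<0$ follows by reflection. Hence $\tau_k\le C_1$, and Proposition \ref{prop:der} applies with $\eta\to0$. Note that $\E\tau_k=1$ and
\begin{equation}\label{eq:bil}
\|\Delta(p,u)\|_*\le C_1\sum_k|H_kp||H_ku|\le C_1\sigma^2|p||u| .
\end{equation}

\emph{Step 2: the auxiliary solution is delocalized.} Define the convex sets
\[
\cK_\alpha=\Big\{p:\ |p|\le1,\ \sqrt N\max_k|H_kp|\le\alpha\Big\}.
\]
The auxiliary solution $z$ is an $O(N^{-1/2})$-Lipschitz function of a standard Gaussian vector. Let $Y_k=\sqrt N|H_k(z-\E z)|$. The Poincar\'e inequality gives $\E Y_k^2\le C\|H_k\|_F^2$, which tends to zero uniformly in $k$. For fixed $b>0$, Gaussian concentration gives
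\[
\Prob(Y_k>\E Y_k+b)\le\exp\big(-b^2/(C\|H_k\|^2)\big)\le C_b\|H_k\|^6 .
\]
The sum of these probabilities is $O(1/N)$, since $\|H_k\|\le\sigma_*$ and $\sum_k\|H_k\|^2\le N\sigma^2$. Together with part 3 of Assumptions \ref{as:univ}, this shows that $\Prob(z\in\cK_\alpha)\to1$ for every fixed $\alpha>0$. The same then holds for some sequence $\alpha=\alpha_N\to0$. Fix that sequence, and put
\[
\cK=\cK_{\alpha_N},\qquad q(z)=\tfrac12\dist(z,\cK)^2 .
\]
Then $\E q(z)\to0$ for the auxiliary solution.

\emph{Step 3: $\Delta$ is small on $\cK$.} Fix $p\in\cK$ and $|u|\le1$, and let $Y=\sqrt N\|\Delta(p,u)\|_F\ge\|\Delta(p,u)\|_*$. By independence,
\[
\E Y^2\le C_1^2N\sum_k|H_kp|^2|H_ku|^2\le C_1^2\alpha^2\sigma^2 .
\]
As a function of $(\tau_k)$, $Y$ is convex. Its squared Lipschitz constant is at most
\[
N\sup_{\|X\|_F\le1}\sum_k\big((H_kp)^TXH_ku\big)^2\le\alpha^2\sup_{\|X\|_F\le1}\tr\big(X\cS(uu^T)X^T\big)\le\alpha^2\sigma_*^2 .
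\]
A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $x$ with probability at most $e^{-x^2/2}$ \cite[Theorem 6.10]{BLM}. Therefore
\[
\Prob(Y>C_1\alpha\sigma+b)\le\exp\big(-b^2N/(C\alpha^2)\big).
\]
Since $\alpha\to0$, for fixed $b\in(0,1)$ we can take a union bound over $b$-nets of $\cK$ and of the unit ball, each of size at most $(3/b)^N$. Using \eqref{eq:bil} and then letting $b\to0$, we get
\[
\E\sup_{p\in\cK,\,|u|\le1}\|\Delta(p,u)\|_*\to0 .
\]
For $z\in\cZ$, let $p$ be its projection onto $\cK$ and let $r=z-p$. Then $|r|\le1$ and
\[
\Delta(z,z)=\Delta(p,z)+\Delta(p,r)^T+\Delta(r,r).
\]
Proposition \ref{prop:der} and \eqref{eq:bil} now give
\begin{equation}\label{eq:derq}
|d\Phi/dt|\le C\,\E q(z)+o(1),
\end{equation}
uniformly in $t$ and in all objectives whose modulus is bounded below.

\emph{Step 4: propagation.} The gradient of $q$ is $1$-Lipschitz. For $\theta\in[0,\mu/4]$, the function $\psi+\theta q$ thus has modulus $3\mu/4$. Let $\Phi(t,\theta)$ be its interpolating value, and let $J(t,\theta)=\E q(z)$ at the corresponding solution. As in Step 1 of Proposition \ref{prop:der}, Lemma \ref{lem:comp} gives $\partial_\theta\Phi=J$.

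Compare two values $\theta,\theta'$ at the same $t$. Subtract \eqref{eq:low} from \eqref{eq:up}, and use $0\le q(\zeta)\le2q(z)+|\zeta-z|^2$. This yields
\[
\tfrac{3\mu}4\,\E|z-z'|^2\le\tfrac\mu4\big(2J(t,\theta)+\E|z-z'|^2\big).
\]
Hence $\E|z-z'|^2\le J(t,\theta)$, and so $J(t,\theta')\le3J(t,\theta)$. Consequently
\[
\Psi(t):=\Phi(t,\mu/4)-\Phi(t,0)
\]
lies between $\frac\mu{12}J(t,\theta)$ and $\frac{3\mu}4J(t,\theta)$ for every $\theta$. By \eqref{eq:derq}, $d\Psi/dt\le C\Psi+o(1)$. Gr\"onwall's inequality gives $\sup_tJ(t,0)\le CJ(0,0)+o(1)$. Inserting this into \eqref{eq:derq}, we conclude that
\begin{equation}\label{eq:final}
|\E\Phi(A)-\aux|\le C\,\E q(z)+o(1),
\end{equation}
where $z$ is the auxiliary solution. This holds uniformly over all objectives whose modulus is bounded below. For the given $\psi$, the right side tends to zero by Step 2. Since $\Var\Phi(A)\le C_1L^2\to0$, the first limit in \eqref{eq:exact} follows.

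\emph{Step 5: the solution.} Take $\varphi_0$, $\varphi$, $\theta=a\mu/2$ and $\psi'=\psi+\theta\varphi$ as in the proof of Theorem \ref{thm:main}, part 3. At $t=0$, Lemma \ref{lem:comp} gives $\frac\mu2\E|z-z'|^2\le\theta\,\E|z-z'|$. Thus $\E|z-z'|^2\le a^2$ and $\E q(z')\le a^2+o(1)$. By \eqref{eq:final}, the primary and auxiliary values for $\psi'$ differ by at most $Ca^2+o(1)$, with $C$ independent of $a$. Now \eqref{eq:pert} at $t=0$ and $t=1$ gives
\[
|\E\varphi_0(\hat z)-\E\varphi_0(z)|\le3a+\frac{Ca^2+o(1)}{\theta},
\]
uniformly in $\varphi_0$. Let $N\to\infty$ and then $a\to0$. \qed

\section{Proof of the Corollaries}

\subsection{Proof of Corollary \ref{cor:reg}}

Take $A=X/\sqrt n$ and $\psi(u,v)=f(w_*+u)-v^Te/\sqrt n-\ell^*(v)$. The Schur test for block matrices and \eqref{eq:memory} give $\sigma_*^2\le\nu^2\le\rho/n$. Hence $\sigma^2\le C\rho$ and $\eps\le C\beta$, where $\beta=(\rho^3/n)^{1/2}$. Row $i$ of $\E Aab^TA$ is $\frac1n\sum_jb_ja^T\Sigma_{ij}$. The nuclear norm is at most the sum of the row norms, so $\chi\le\rho/\sqrt n\le\beta$. Part 1 now follows from Theorem \ref{thm:main}, since $e_{gen}$ is Lipschitz on $\cW$.

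For part 2, adding $\frac{\mu'}2|v|^2$ to $\ell^*$ changes the loss by $O(\mu')$ uniformly. By strong convexity of $f$, it moves $\hat w$ by $O(\sqrt{\mu'})$. Theorem \ref{thm:main} then gives $\mathrm{err}\le C\sqrt{\mu'}+C\sqrt{\beta/\mu'^3}$. Take $\mu'=\beta^{1/4}$.

For part 3, \eqref{eq:memory} holds with $\rho=O(1)$. So $A$ is mean-field, $\|\Cov(A)\|_F=O(1)$ and $\chi\to0$. The coefficient of the $l$-th entry of $\zeta_i$ is
\[
A_{(i,l)}=n^{-1/2}\sum_{0\le j\le n-i}e_{i+j}(F_je_l)^T .
\]
Its Frobenius norm is $O(n^{-1/2})$, and $\sqrt N|H_{(i,l)}\E z|\le C\big(\sum_j\|F_j^T\E u\|_\infty+\|\E v\|_\infty\big)$. Finally, $X=\sum_jS^j\Xi F_j^T$, where $S$ is the shift matrix and $\Xi$ has rows $\zeta_i^T$. By \cite{Lat}, an $n\times d$ matrix with centered i.i.d.\ entries of $L^4$ norm $\delta$ has expected operator norm at most $C\delta\sqrt N$. Truncating and renormalizing the entries of $\Xi$ therefore verifies part 2 of Assumptions \ref{as:univ}. Theorem \ref{thm:univ} applies. Since Lipschitz functions of $u$ have vanishing variance, it also gives the claim about $e_{gen}$. \qed

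\subsection{Proof of Corollary \ref{cor:class}}

The conjugate $\ell_i^*$ is the negative entropy on a translated simplex. It is continuous and $1$-strongly convex there, and $|u_i|\le\sqrt2$. The problem thus has the form \eqref{eq:po}, with dual variable $V$ and with $A:W\mapsto(X-\E X)W/\sqrt n$. Here
\[
N=K(n+d),\qquad \nu^2\le K/n,\qquad \sigma^2\le\max\{1,d/n\}.
\]
Let $v_i^T$ be the rows of $V$. The diagonal blocks of $\cS(zz^T)$ are $\frac1n\sum_i\Sigma_i\otimes v_iv_i^T$ and $\frac1n\bigoplus_iW^T\Sigma_iW$. Hence $\|\cS(zz^T)\|\le(\|V\|^2+\|W\|^2)/n$. This gives $\eps\le CK/\sqrt n$ in general, and $\eps\le C\sqrt{K/n}$ under the operator-norm constraints.

To bound $\chi$, take $\|W\|_F=\|V\|_F=1$. The $i$-th block row of the matrix in the definition of $\chi$ is $\frac1n(W^T\Sigma_i)\otimes v_i^T$, which has nuclear norm at most $\sqrt K|v_i|/n$. Thus $\chi\le\sqrt{K/n}$. Both claims follow from Theorem \ref{thm:main}. \qed

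\subsection{Proof of Corollary \ref{cor:two}}

Consider the primary problem for the matrix and function in the statement. After eliminating $v_s$, $v_t$ and $w$, it minimizes the source objective plus $\kappa$ times a Moreau envelope. That envelope is convex and $C$-Lipschitz on the constraint set, so the minimizer $w_0$ is within $C\kappa$ of $\hat w_0$. Proximal maps are $1$-Lipschitz, so the corresponding $w$ is within $C\kappa$ of $\hat w$.

The joint function has modulus at least $\kappa/C$. Whatever the cross-covariance, the joint matrix has $\nu^2\le\nu(A_s)^2+\nu(A_t)^2\le C/n$, and hence $\eps\le Cn^{-1/2}$. By Theorem \ref{thm:main}, the total error is at most $C\kappa+C(n^{-1/2}/\kappa^3)^{1/2}\le Cn^{-1/10}$. \qed

\section{Lemmata for the proof of Theorem \ref{thm:main}}\label{app:lem}

\begin{proof}[Proof of Lemma \ref{lem:saddle}]
Let $(w,v)=Z(h)$. By strong convexity and concavity, every $(w',v')\in\cZ$ satisfies
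\begin{equation}\label{eq:vi}
\begin{aligned}
\psi(w,v)+h_w^Tw&\le\psi(w',v)+h_w^Tw'-\tfrac\mu2|w-w'|^2,\\
\psi(w,v)+h_v^Tv&\ge\psi(w,v')+h_v^Tv'+\tfrac\mu2|v-v'|^2 .
\end{aligned}
\end{equation}
Take $(w',v')=Z(h')$, and combine these with the same inequalities for $h'$. The values of $\psi$ cancel, leaving
\begin{equation}\label{eq:mono}
\mu|w-w'|^2+\mu|v-v'|^2\le|h-h'|\,|z-z'| .
\end{equation}
So $Z$ is $1/\mu$-Lipschitz.

Let $U(h)$ be the saddle value. The difference $U(h')-U(h)$ lies between $(h'-h)^T(w',v)$ and $(h'-h)^T(w,v')$, so $Z=\nabla U$. Written as a min-max, $U$ is concave in $h_w$. Written as a max-min, it is convex in $h_v$. Hence $-\nabla Z\in\cB$ almost everywhere.

For part 2, a point minimizes the sum of a convex function and a differentiable convex function if and only if it minimizes the sum with the second function linearized at that point. Apply this to $w$ and to $v$ separately.
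\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exist}]
If $s=0$, let $z$ be the saddle point of $\psi$, and take $Q=\E zz^T$ and $B=0$.

Let $s>0$ and $\delta>0$. Consider the compact convex set of pairs $(Q,B)$ with $Q\succeq0$, $\tr Q\le1$, $B\in\cB$ and $\|B\|\le1/\mu$. For such a pair, let $Z_B$ be the saddle map of $\psi(z)-\frac{s^2}2z^T\cA(B)z$. Let $g\sim\cN(0,\cA(Q)+\delta I)$ be independent of $\xi$, and put
\[
z=Z_B(sg),\qquad Q^+=\E zz^T,\qquad B^+=-\E\,\nabla Z_B(sg).
\]
By Lemma \ref{lem:saddle}, $(Q^+,B^+)$ lies in the same set, and $Z_B(h)$ is jointly continuous in $(B,h)$. Gaussian integration by parts gives
\[
\E zg^T=-sB^+(\cA(Q)+\delta I).
\]
This formula shows that $B^+$, like $Q^+$, is continuous in $(Q,B)$. Brouwer's theorem provides a fixed point $(Q_\delta,B_\delta)$. Let $\delta\to0$ along a subsequence on which these converge. Writing $g=(\cA(Q_\delta)+\delta I)^{1/2}\gamma$, both identities pass to the limit by dominated convergence.
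\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:comp}]
\emph{The coupling.} Consider the nonempty compact convex set of matrices $P$ for which
\[
\begin{pmatrix}Q&P\\P^T&Q'\end{pmatrix}\succeq0 .
\]
By complete positivity, for each such $P$ there is a centered Gaussian pair $(g,g')$, independent of $\xi$, with covariances $\cA(Q)$ and $\cA(Q')$ and with $\E gg'^T=\cA(P)$. Let $z$ and $z'$ be the corresponding saddle points \eqref{eq:ext}. Their second moments are $Q$ and $Q'$. So $P\mapsto\E zz'^T$ maps the set into itself, and it is continuous. By Brouwer's theorem we may choose $P$ with
\[
\E zz'^T=P,\qquad \E gg'^T=\cA(P).
\]
For this coupling, $\E|g-g'|^2=\tr\cA\big(\E(z-z')(z-z')^T\big)\le\sigma^2\E|z-z'|^2$.

\emph{A reciprocity identity.} We have $\E[g'\mid g,\xi]=Tg$ for a matrix $T$ with $\cA(Q)T^T=\cA(P)$. Since $z$ is a function of $(g,\xi)$,
\[
\E zg'^T=\E[zg^T]\,T^T=-sB\cA(P).
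\]
Likewise $\E z'g^T=-s'B'\cA(P^T)$. Put $y=g-s\cA(B)z$ and $y'=g'-s'\cA(B')z'$. By \eqref{eq:alg},
\[
\E y_v^Tv'-\E g_v^Tv'=-s\tr\big(\Pi_vP^T\cA(B)\big)=-s\tr\big(\Pi_w\cA(P)^TB\big)=-s\tr\big(B\cA(P)\Pi_w\big)=\E g_w'^Tw .
\]
The same computation applies with the two solutions and the two blocks exchanged. Together they give
\begin{equation}\label{eq:recip}
\E y_v^Tv'=\E y_w'^Tw=\E[g_v^Tv'+g_w'^Tw].
\end{equation}
This is the auxiliary counterpart of the identity $(Aw)^Tv'=(A^Tv')^Tw$. Coupling a solution with itself, with $g'=g$ and $P=Q$, gives $\E y_v^Tv=\E y_w^Tw=\E g^Tz$. The primed solution satisfies the same relation.

\emph{The inequalities.} By Lemma \ref{lem:saddle}, $z$ is the value at $sy$ of the saddle map of $\psi$, and $z'$ is the value at $s'y'$ of the saddle map of $\psi'$. So \eqref{eq:vi} gives
\begin{align*}
\Phi&=\E[\psi(z)+s\,y_v^Tv]\ \ge\ \E[\psi(w,v')+s\,y_v^Tv']+\tfrac\mu2\E|v-v'|^2,\\
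\Phi'&=\E[\psi'(z')+s'y_w'^Tw']\ \le\ \E[\psi'(w,v')+s'y_w'^Tw]-\tfrac\mu2\E|w-w'|^2 .
\end{align*}
Subtracting and using \eqref{eq:recip} proves \eqref{eq:up}. Exchanging the two solutions proves \eqref{eq:low}.
\end{proof}

\end{document}
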